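\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\wY}{\widetilde{Y}}

\title{Seriation below the spectral threshold via boundary trees}
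\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-degree lower bounds are the main evidence for a statistical-computational gap in Toeplitz seriation, where a band of width $k$ and height $\lambda$ is hidden in a random graph with $n$ nodes and density $q$. These bounds have the same form as for block models, which suggests a transition at the spectral threshold $\beta=1$, where $\beta=\lambda k/\sqrt{nq(1-q)}$. Unlike a block model, however, a band has two ends. They contain a vanishing fraction of the nodes, and we ask whether they can move the threshold.

We show that they do. There is a universal constant $\beta_c<1$, the radius of convergence of a series indexed by trees, above which a polynomial-time algorithm recovers the whole band with vanishing relative error. This constant is the exact threshold at which low-degree polynomials start to locate the ends. Yet, for every $\beta<1$, polynomials of degree $n^{\Omega(1)}$ estimate the band asymptotically no better than a constant. The low-degree mean squared error therefore gives a wrong prediction in this standard, noisy and permutation-invariant model. The strict inequality $\beta_c<1$ comes from the blow-up of a nonlinear equation in a quadrant, exactly at its critical exponent.
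\end{abstract}

\section{Introduction}

For many high-dimensional estimation problems, efficient procedures seem to need a much stronger signal than exhaustive search. The usual way to support such a claim is to prove that low-degree (LD) polynomials of the data have a trivial mean squared error~\cite{SW22,Wein25}. When these bounds have been computed with their exact constant, they have matched the best known algorithms: the Kesten--Stigum threshold for block models, and the message-passing threshold for planted submatrices~\cite{SoW25,CMSW25}.

We study Toeplitz seriation, as formulated by Carpentier, Giancola, Giraud and Verzelen~\cite{CGGV25}. Each node $i\in[n]$ has a hidden label $z_i\in[n]$. Given $z$, the edges of the observed graph $Y^\star$ are independent, and
\begin{equation}\label{eq:model}
\bbP[Y^\star_{ij}=1\,|\,z]=q+\lambda x_{ij}\ ,\qquad x_{ij}=\1\{|z_i-z_j|\le k/2\}\ .
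\end{equation}
The labels are independent and uniform in the model (TS-I), and they form a uniform permutation in the model (TS-P). The goal is to estimate the matrix $\bx=(x_{ij})$.

With one almost orthonormal basis, \cite{CGGV25} handle seriation, block models and hidden subcliques together. In all three, they show that LD polynomials fail when $\beta=\lambda k/\sqrt{nq(1-q)}$ is polylogarithmically small. At the level of constants, the last two models differ. The threshold for block models is the spectral one, $\beta=1$. For a hidden subclique it is $e^{-1/2}$, because the planted nodes have slightly atypical degrees, and counts of trees amplify this bias.

Seriation looks like a block model, since all but $k$ labels have the same expected degree. The exceptions are the labels at the two ends of the band. This leads to our question: \emph{can the two ends, which hold a vanishing fraction of the nodes and of the signal, change the threshold for recovering the whole band?}

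\subsubsection*{Our contributions.}
We work with a fixed $q$ and with $\sqrt n\ll k\ll n$.
\begin{enumerate}
\item We define a universal constant $\beta_c$ and prove that $\beta_c<1$. For $\beta>\beta_c$, a polynomial-time algorithm recovers $\bx$ with vanishing relative error, under both sampling schemes. No label is revealed and the model is not modified.
\item For (TS-I), we prove a matching LD lower bound. When $\beta<\beta_c$, polynomials of degree $n^{\Omega(1)}$ gain at most a constant factor over the trivial correlation, for every nonnegative function of two labels. This fails as soon as $\beta>\beta_c$.
\item For (TS-I), we prove that the LD mean squared error for $\bx$ stays trivial up to $\beta=1$. Hence, for $\beta_c<\beta<1$, a polynomial-time algorithm is consistent while all polynomials of degree $n^{\Omega(1)}$ fail.
\end{enumerate}

\subsubsection*{A glimpse at the argument.}
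Measure positions in units of $k$, starting from one end. Let $C(u,u')$ be the inner product between the vectors of expected normalized tree counts at two nodes with positions $u$ and $u'$. In the limit,
\begin{equation}\label{eq:C}
C=\beta^2\big[\,b\otimes b+\Phi^{\otimes2}(e^{C}-1)\,\big]\qquad\text{on }[0,\infty)^2\ ,
\end{equation}
where $\Phi$ is the transition operator of a random walk killed outside $[0,\infty)$, and $b=1-\Phi 1$ is the degree deficit. The source $b\otimes b$ is weak and the killing works against it. At $\beta=1$ and at large scales, however, \eqref{eq:C} resembles $-\Delta C=C^2$ in a quadrant with Dirichlet conditions. The critical exponent of the quadrant is exactly $2$, and at this exponent there is no positive solution. We prove that \eqref{eq:C} indeed blows up at $\beta=1$, and hence slightly before.

Above $\beta_c$, tree counts of bounded size thus single out a small set that contains most nodes of the ends. Inside this set the problem is easy. Once a piece of the band is known, the next piece can be found at a polynomially large signal-to-noise ratio, and $O(n/k)$ such steps cover the band. A polynomial of degree $D$ cannot follow for more than about $D$ steps. Its risk is unchanged if the band is cut into a short band and a long circle, and a circle has no end.

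\subsection{Related literature}

\subsubsection*{Seriation.}
Statistical-computational gaps were conjectured in~\cite{CM23,BCV24}. LD lower bounds were proved in~\cite{BCV24,EGV25} for Gaussian noise, and in~\cite{CGGV25} for the model~\eqref{eq:model}. They match known algorithms up to polylogarithmic factors, and~\cite{CGGV25} leave the removal of these factors open. Mao, Wein and Zhang~\cite{MWZ23} locate the threshold of the circular model up to a factor $n^{o(1)}$. At this precision a line and a circle behave alike, so our results do not conflict with these works.

\subsubsection*{Tree counts and spatial coupling.}
Nonlinear message passing beats spectral methods for hidden cliques and submatrices~\cite{DM15,HWX18}. It is governed there by the scalar equation $s=\beta^2e^s$, of which \eqref{eq:C} is a spatial analogue. The link between message passing and tree polynomials is developed in~\cite{MW25}. Recovery by a wave that starts from a boundary is the principle of spatial coupling~\cite{KRU11,BDMKZ18}. In those constructions the boundary is designed to be easy, for instance by revealing its variables. Here the ends carry \emph{less} signal than the bulk, and the main point is that they start the wave anyway.

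\subsubsection*{Limits of the LD heuristic.}
LD predictions are known to fail against lattice methods in nearly noiseless models~\cite{ZSWB22}, for specially constructed testing problems~\cite{HW21,BHJK25,Mao26}, for robust subspace recovery~\cite{JV26}, and for broadcasting on trees~\cite{KM22}. Our example is an estimation problem in an exchangeable random graph that was introduced for other reasons. It has no algebraic structure, and the signal in each entry tends to zero.

\subsubsection*{Borrowed tools.}
Critical exponents in cones were studied by Bandle and Levine~\cite{BL89}, and Section~\ref{s:core} adapts the rescaled test function method~\cite{MP01}. Our lower bound uses the dual certificates of Sohn and Wein~\cite{SoW25}. As in their treatment of planted submatrices, the certificate is supported on uninformative labels. Cutting a circle out of a line is a classical locality argument in finite model theory~\cite{FSV95}. The algorithm uses color coding~\cite{AYZ95}, as in~\cite{HS17}, and a standard semidefinite relaxation of densest subgraph~\cite{FS97}.

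\subsection{Organization of the manuscript}
Section~\ref{s:set} defines the threshold $\beta_c$, and Section~\ref{s:main} states the results. Section~\ref{s:core} contains the central argument, which shows that $\beta_c<1$. Section~\ref{s:disc} discusses consequences and limitations. The algorithm is analyzed in Appendix~\ref{s:algo}, and the LD lower bounds are proved in Appendix~\ref{s:lower}.

\section{Setting}\label{s:set}

All limits are taken as $n\to\infty$, under the following standing assumption.

\begin{condition}[\texttt{Regime}]\label{c:regime}
The numbers $q\in(0,1/2]$, $\delta\in(0,1/4)$ and $\beta>0$ are fixed. The integer $k$ is even, and
\[
n^{1/2+\delta}\le k\le n^{1-\delta}\ ,\qquad \frac{\lambda k}{\sqrt{nq(1-q)}}\to\beta\ .
\]
\end{condition}

Constants denoted by $c$ or hidden in $O(\cdot)$ may depend on $(q,\delta,\beta)$. Let $Y_{ij}=Y_{ij}^\star-q$ for $i\neq j$, and $Y_{ii}=0$. We set
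\begin{equation}\label{eq:notation}
\sigma^2=\min_{p\in\{q,q+\lambda\}}p(1-p)\ ,\quad \mu=\frac\lambda\sigma\ ,\quad \rho=\frac{k+1}n\ ,\quad \beta_n=\mu\rho\sqrt n\ ,\quad \wY_{ij}=\frac{Y_{ij}-\lambda\rho}{\sigma}\ .
\end{equation}
Then $\beta_n\to\beta$. Given $z$, the entry $\wY_{ij}$ has mean $\mu(x_{ij}-\rho)$ and variance between $1$ and $1+o(1)$.

\subsection{Estimation}
For a real function $y$ of the labels, the LD criteria of~\cite{SW22} are
\[
\Corr_{\le D}(y)=\sup_{\deg f\le D}\frac{\E[yf(Y)]}{\sqrt{\E[f(Y)^2]}}\ ,\qquad
\MMSE_{\le D}(y)=\inf_{\deg f\le D}\E[(f(Y)-y)^2]=\E[y^2]-\Corr^2_{\le D}(y)\ .
\]
The usual target is $x=x_{12}$. Both $\E[x]$ and $\Var(x)$ are equal to $(1+o(1))k/n$.

\subsection{Trees and the threshold}
Trees are finite, rooted, and considered up to root-preserving isomorphism. A \emph{leaf} is a non-root vertex with no child. We write $|T|$ for the number of edges, $\ell(T)$ for the number of leaves, and $\Aut(T)$ for the group of automorphisms fixing the root. A tree is \emph{planted} if its root has exactly one child, and $\cT$ is the set of planted trees.

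Put the root of $T$ at $u\ge0$. Put each other vertex at the position of its parent plus an independent uniform variable on $[-1/2,1/2]$. Let $p_T(u)$ be the probability that the vertices with a negative position are exactly the leaves. The function $p_T$ is continuous and, if $|T|\geq 1$, it vanishes for $u\ge|T|/2$.

\begin{definition}[Threshold]
Let $\beta_c$ be the radius of convergence, in the variable $\beta$, of $C_\beta(0,0)$, where
\[
C_\beta(u,u')=\sum_{T\in\cT}\frac{\beta^{2|T|}}{|\Aut(T)|}\,p_T(u)\,p_T(u')\ \in[0,\infty]\ .
\]
\end{definition}

\section{Main results}\label{s:main}

\subsection{Recovery below the spectral threshold}

\begin{theorem}\label{thm:betac}
We have $0.92<\beta_c<1$.
\end{theorem}

\begin{theorem}\label{thm:algo}
There is a randomized algorithm with input $(Y,k,q,\lambda)$ and running time $n^{O(1)}$, with an absolute exponent, that has the following property. In both (TS-I) and (TS-P), if $\beta>\beta_c$, then its output $\widehat\bx\in\{0,1\}^{n\times n}$ satisfies
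\[
\E\big[\|\widehat\bx-\bx\|_F^2\big]=o(nk)\ .
\]
\end{theorem}

After a random relabeling of the nodes, this gives $\E[(\widehat x_{12}-x)^2]=o(\Var(x))$. The proof also applies to any fixed permutation $z$.

\subsection{Low-degree thresholds}

\begin{theorem}\label{thm:corr}
Consider (TS-I).
\begin{enumerate}
\item[(a)] If $\beta<\beta_c$, there is a constant $c$ such that, for large $n$, all $D\le n^{\delta/7}$ and all real functions $y$ of $(z_1,z_2)$,
\[
\Corr_{\le D}(y)\le c\,\E|y|\ .
\]
\item[(b)] If $\beta>\beta_c$, then $y_0=\1\{z_1\le k/2\}$ satisfies
\[
\lim_{D\to\infty}\liminf_{n\to\infty}\frac{\Corr_{\le D}(y_0)}{\E[y_0]}=\infty\ .
\]
\end{enumerate}
\end{theorem}

By part (a), below $\beta_c$ the indicator of any event on $(z_1,z_2)$ with vanishing probability has a trivial LD mean squared error. This covers both $x$ and $y_0$. For the target $x$, the error remains trivial beyond $\beta_c$.

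\begin{theorem}\label{thm:mmse}
Consider (TS-I). If $\beta<1$ and $D\le n^{\delta/7}$, then
\[
\MMSE_{\le D}(x)=(1-o(1))\Var(x)\ .
\]
\end{theorem}

By Theorem~\ref{thm:betac}, the interval $(\beta_c,1)$ is not empty. On it, Theorems~\ref{thm:algo} and~\ref{thm:mmse} hold together, for the same model, target and loss.

\section{Core of the proof: the boundary equation}\label{s:core}

In this section we prove Theorem~\ref{thm:betac}. For $u\ge0$, let
\[
\Phi g(u)=\int_0^\infty\1\{|u-u'|\le1/2\}\,g(u')\,du'\ ,\qquad b(u)=1-\Phi1(u)=(1/2-u)_+\ .
\]

\noindent{\bf Step 0: The equation.}
A rooted tree $T$ is a multiset of planted trees glued at the root. If $T_j$ occurs $n_j$ times, then $p_T=\prod_jp_{T_j}^{n_j}$ and $|\Aut(T)|=\prod_jn_j!\,|\Aut(T_j)|^{n_j}$. Therefore
\begin{equation}\label{eq:exp}
\sum_{T\text{ rooted}}\frac{\beta^{2|T|}}{|\Aut(T)|}\,p_T\otimes p_T=\exp(C_\beta)\ .
\end{equation}
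A planted tree $T$ is an edge followed by a rooted tree $T'$, and both have the same number of automorphisms. We have $p_T=b$ if $T'$ is a single vertex, and $p_T=\Phi p_{T'}$ otherwise. Hence $C_\beta$ solves \eqref{eq:C}. Moreover, iterating the right-hand side of \eqref{eq:C} $t$ times from $0$ gives the sum over planted trees of depth at most $t$. These iterates increase to $C_\beta$.

\medskip\noindent{\bf Step 1: Lower bound on $\beta_c$.}
If $0\le C\le\log(4/3)$, the bracket in \eqref{eq:C} is at most $b\otimes b+\frac13(1-b)\otimes(1-b)$. This is affine in each of $b(u),b(u')\in[0,1/2]$, and checking the four corners shows that it is at most $1/3$. So all the iterates stay below $\log(4/3)$ when $\beta^2\le3\log(4/3)$. This gives $\beta_c>0.92$.

\medskip\noindent{\bf Step 2: A uniform bound below $\beta_c$.}

\begin{lemma}\label{lem:apriori}
If $\beta<\min(\beta_c,1)$, then $C_\beta\le21$. Moreover, $C_\beta$ is continuous and tends to zero at infinity.
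\end{lemma}

\begin{proof}
For the bound, we may assume $\beta\ge1/2$ by monotonicity. For a closed axis-parallel square $S\subset[0,\infty)^2$ of side $1/2$, let $s(S)=\beta^2\int_S(e^{C_\beta}-1)$. By \eqref{eq:C}, we have $C_\beta\ge s(S)$ on $S$.

If $s(S)=\infty$, then $C_\beta=\infty$ on $S$, so $s(S')=\infty$ for every square $S'$ that overlaps $S$ in positive area. A finite chain of squares then gives $C_\beta(0,0)=\infty$, which is excluded. Thus $s(S)$ is finite and satisfies $s(S)\ge(e^{s(S)}-1)/16$. This forces $s(S)\le5$. The domain of integration in \eqref{eq:C} is covered by four squares, so $C_\beta\le21$.

Applying this bound at a slightly larger $\beta$ shows that the series defining $C_\beta$ converges uniformly. Its terms are continuous and compactly supported, which gives the last claim.
\end{proof}

\noindent{\bf Step 3: Test functions.}
Suppose that $\beta_c\ge1$. By Lemma~\ref{lem:apriori} and monotone convergence, $C:=C_1$ is bounded. By \eqref{eq:C},
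\begin{equation}\label{eq:super}
C\ge b\otimes b+\Phi^{\otimes2}\big(C+C^2/2\big)\ .
\end{equation}
For $R\ge2$, let $\psi_R(u)=\sin(\pi u/R)\1\{0\le u\le R\}$. On $[-1/2,R+1/2]$, this function is at least $\sin(\pi u/R)$. Hence
\[
\Phi\psi_R\ge\gamma_R\psi_R\ ,\qquad\text{where }\ \gamma_R=\frac{\sin(\pi/2R)}{\pi/2R}\ \text{ satisfies }\ \gamma_R^2\ge1-R^{-2}\ge\frac12\ .
\]
Let $I_R=\int C\,\psi_R^{\otimes2}$ and $J_R=\int C^2\,\psi_R^{\otimes2}$. We integrate \eqref{eq:super} against $\psi_R^{\otimes2}$ and use that $\Phi$ is symmetric. This gives
\begin{equation}\label{eq:test}
R^{-2}I_R\ \ge\ \Big(\int b\,\psi_R\Big)^2+\frac{J_R}4\ .
\end{equation}

\noindent{\bf Step 4: The contradiction.}
Since $\psi_R(u)\ge2u/R$ on $[0,1/2]$, we have $\int b\psi_R\ge1/(24R)$. The first term in \eqref{eq:test} thus gives
\begin{equation}\label{eq:IR}
I_R\ge1/576\qquad\text{for all }R\ge2\ .
\end{equation}
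The Cauchy--Schwarz inequality and the second term give $I_R^2\le R^2J_R\le4I_R$. Hence $I_R\le4$ and $R^2J_R\le16$. As $R\psi_R(u)\to\pi u$, Fatou's lemma yields
\[
\int C(u,u')^2\,uu'\,du\,du'<\infty\ .
\]
Now fix $r>0$. We split $I_R$ between $[0,r]^2$ and its complement, apply Cauchy--Schwarz on the complement, and use $\psi_R(u)\le\min(1,\pi u/R)$:
\[
I_R\le\frac{\pi^2r^2}{R^2}\int_{[0,r]^2}C\ +\ \pi\Big(\int_{\max(u,u')>r}C^2\,uu'\Big)^{1/2}\ .
\]
Letting $R\to\infty$ and then $r\to\infty$ shows that $I_R\to0$. This contradicts \eqref{eq:IR}, so $\beta_c<1$. \qed

\section{Discussion}\label{s:disc}

\subsection{Which low-degree criterion should be used?}
By exchangeability, LD lower bounds for estimation are usually proved for one typical entry of the signal. Theorems~\ref{thm:algo} and~\ref{thm:mmse} show that this is not enough, because an algorithm can start from a rare set of nodes. Theorem~\ref{thm:corr} suggests a repair: one should bound $\Corr_{\le D}(y)/\E|y|$ uniformly over local functionals $y$, including rare events. In seriation this bound breaks down exactly where our algorithm starts to work. We therefore conjecture that no polynomial-time algorithm estimates $\bx$ consistently when $\beta<\beta_c$.

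\subsection{Limitations}
We have not computed $\beta_c$. The blow-up in Section~\ref{s:core} is driven by a logarithmic divergence, so we expect $1-\beta_c$ to be extremely small and the required trees to be very large. The result concerns polynomial time as a class, and the algorithm is not meant for practical use. Our LD lower bounds use the independence of the labels, and we have not extended them to (TS-P). We also leave aside the case $q\to0$.

\begin{thebibliography}{99}\small

\bibitem{AYZ95} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{Journal of the ACM}, 42, 1995.

\bibitem{BL89} C.~Bandle and H.~A. Levine. On the existence and nonexistence of global solutions of reaction-diffusion equations in sectorial domains. \emph{Transactions of the AMS}, 316, 1989.

\bibitem{BDMKZ18} J.~Barbier, M.~Dia, N.~Macris, F.~Krzakala, and L.~Zdeborov\'a. Rank-one matrix estimation: analysis of algorithmic and information theoretic limits by the spatial coupling method. arXiv:1812.02537, 2018.

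\bibitem{BCV24} C.~Berenfeld, A.~Carpentier, and N.~Verzelen. Seriation of T{\oe}plitz and latent position matrices: optimal rates and computational trade-offs. arXiv:2408.10004, 2024.

\bibitem{BHJK25} R.-D. Buhai, J.-T. Hsieh, A.~Jain, and P.~K. Kothari. The quasi-polynomial low-degree conjecture is false. In \emph{FOCS}, 2025.

\bibitem{CM23} T.~Cai and R.~Ma. Matrix reordering for noisy disordered matrices: optimality and computationally efficient algorithms. \emph{IEEE Transactions on Information Theory}, 2023.

\bibitem{CGGV25} A.~Carpentier, S.~M. Giancola, C.~Giraud, and N.~Verzelen. Low-degree lower bounds via almost orthonormal bases. arXiv:2509.09353, 2025.

\bibitem{CMSW25} B.~Chin, E.~Mossel, Y.~Sohn, and A.~S. Wein. Stochastic block models with many communities and the Kesten--Stigum bound. In \emph{COLT}, 2025.

\bibitem{DM15} Y.~Deshpande and A.~Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. \emph{Foundations of Computational Mathematics}, 15, 2015.

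\bibitem{EGV25} B.~Even, C.~Giraud, and N.~Verzelen. Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables. arXiv:2507.07946, 2025.

\bibitem{FSV95} R.~Fagin, L.~Stockmeyer, and M.~Vardi. On monadic NP vs monadic co-NP. \emph{Information and Computation}, 120, 1995.

\bibitem{FS97} U.~Feige and M.~Seltser. On the densest $k$-subgraph problem. Technical report, Weizmann Institute, 1997.

\bibitem{HWX18} B.~Hajek, Y.~Wu, and J.~Xu. Submatrix localization via message passing. \emph{Journal of Machine Learning Research}, 18, 2018.

\bibitem{HW21} J.~Holmgren and A.~S. Wein. Counterexamples to the low-degree conjecture. In \emph{ITCS}, 2021.

\bibitem{HS17} S.~B. Hopkins and D.~Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. In \emph{FOCS}, 2017.

\bibitem{JV26} H.~Jia and A.~Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.

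\bibitem{KM22} F.~Koehler and E.~Mossel. Reconstruction on trees and low-degree polynomials. In \emph{NeurIPS}, 2022.

\bibitem{KRU11} S.~Kudekar, T.~Richardson, and R.~Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. \emph{IEEE Transactions on Information Theory}, 57, 2011.

\bibitem{MWZ23} C.~Mao, A.~S. Wein, and S.~Zhang. Detection-recovery gap for planted dense cycles. In \emph{COLT}, 2023.

\bibitem{Mao26} S.~Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.

\bibitem{MP01} E.~Mitidieri and S.~I. Pohozaev. A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities. \emph{Proceedings of the Steklov Institute of Mathematics}, 234, 2001.

\bibitem{MW25} A.~Montanari and A.~S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. \emph{Probability Theory and Related Fields}, 191, 2025.

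\bibitem{SW22} T.~Schramm and A.~S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 50, 2022.

\bibitem{SoW25} Y.~Sohn and A.~S. Wein. Sharp phase transitions in estimation with low-degree polynomials. In \emph{STOC}, 2025.

\bibitem{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Wein25} A.~S. Wein. Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748, 2025.

\bibitem{ZSWB22} I.~Zadik, M.~J. Song, A.~S. Wein, and J.~Bruna. Lattice-based methods surpass sum-of-squares in clustering. In \emph{COLT}, 2022.

\end{thebibliography}

\appendix

\section{Proof of the upper bounds (Theorems~\ref{thm:algo} and~\ref{thm:corr}(b))}\label{s:algo}

Let $K=n/k$ and $\eta=n^{-\delta/20}$. Node $i$ has position $u_i=z_i/k\in[0,K]$, and $d_i=\min(u_i,K-u_i)$ is its distance to the ends. For an interval $I$, let $\cV(I)=\{i:u_i\in I\}$. The \emph{window} centered at $u$ is $W(u)=[u-1/2,u+1/2]$.

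We call $z$ \emph{regular} if $\big||\cV(I)|-k|I|\big|\le\eta k$ for all intervals $I\subset[0,K]$ of length at most $10$. For large $n$, every permutation is regular. Under (TS-I), Bernstein's inequality and a union bound show that $z$ is regular with probability at least $1-e^{-\sqrt n}$.

For $T\in\cT$ and $i\in[n]$, define
\[
P_T(i)=n^{-|T|/2}\sum_\pi\prod_{(v,w)\in E(T)}\wY_{\pi(v)\pi(w)}\ ,
\]
where $\pi$ runs over the injections $V(T)\to[n]$ that send the root to $i$. For $L\ge2$, summing over $T\in\cT$ with $2\le|T|\le L$, we set
\[
f_L(i)=\sum_T\frac{(-1)^{\ell(T)}\beta_n^{|T|}p_T(0)}{|\Aut(T)|}\,P_T(i)\ ,\qquad
\Delta_L=\sum_T\frac{\beta^{2|T|}p_T(0)^2}{|\Aut(T)|}\ .
\]
If $\beta>\beta_c$, then $\Delta_L\to\infty$ as $L\to\infty$.

\begin{proposition}\label{prp:trees}
Fix $L$. Uniformly over regular $z$ and $i\in[n]$, we have $\Var(f_L(i)|z)=\Delta_L+o(1)$ and $\E[f_L(i)|z]=O(1)$. Moreover,
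\[
\E[f_L(i)|z]\ge\Delta_L-o(1)\ \text{ if }d_i\le1/2\ ,\qquad \E[f_L(i)|z]=o(1)\ \text{ if }d_i\ge L\ .
\]
There are randomized approximations $\widehat f_L(i)$, computable for all $i$ and all $L\le\log\log n$ in total time $n^{O(1)}$, such that $\E[(\widehat f_L(i)-f_L(i))^2|z]=o(1)$ for each fixed $L$, with the same uniformity.
\end{proposition}

\begin{proposition}\label{prp:wave}
There are a constant $\epsilon_0>0$ and a polynomial-time procedure that maps $Y$ and a list of subsets of $[n]$ to a matrix $\widehat\bx\in\{0,1\}^{n\times n}$ with at most $2nk$ ones, with the following property. Given a regular $z$, on an event of probability $1-o(1)$, we have $\|\widehat\bx-\bx\|_F^2=O(\eta nk)$ for every list that contains a set $S$ with
\begin{equation}\label{eq:S}
|S|\le\epsilon_0n\qquad\text{and}\qquad|S\cap\cV([0,1/2])|\ge k/4\ .
\end{equation}
\end{proposition}

We deduce the theorems first, and then prove the two propositions.

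\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Let $\Delta_{L,n}$ be $\Delta_L$ with $\beta_n$ in place of $\beta$. The algorithm applies Proposition~\ref{prp:wave} to the list of sets $S_L=\{i:\widehat f_L(i)\ge\Delta_{L,n}/2\}$, $2\le L\le\log\log n$. For a fixed $L$ and a regular $z$, only $O(k)$ nodes have $d_i<L$. Chebyshev's inequality gives
\[
\E\big[|S_L|\,\big|\,z\big]\le\Big(\frac4{\Delta_L}+o(1)\Big)n\ ,\qquad
\E\big[|\cV([0,1/2])\setminus S_L|\,\big|\,z\big]\le\Big(\frac2{\Delta_L}+o(1)\Big)k\ .
\]
By Markov's inequality, $S_L$ violates \eqref{eq:S} with probability at most $(4/\epsilon_0+8)/\Delta_L+o(1)$. Since $L$ is arbitrary, the loss is $O(\eta nk)$ with probability $1-o(1)$. It is always at most $4nk$ when $z$ is regular, and at most $n^2$ otherwise. The result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corr}(b)]
For a fixed $L$ we have $|f_L(1)|\le n^{O(1)}$, so irregular $z$ contribute negligibly. Proposition~\ref{prp:trees} gives $\E[y_0f_L(1)]\ge(\Delta_L-o(1))\E[y_0]$ and $\E[f_L(1)^2]=\Delta_L+o(1)$. Hence $\liminf_n\Corr_{\le L}(y_0)/\E[y_0]\ge\sqrt{\Delta_L}$, which tends to infinity with $L$.
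\end{proof}

\subsection{Proof of Proposition~\ref{prp:trees}}

We condition on a regular $z$, and constants may depend on $L$. Write $\wY/\sqrt n=M+G$ off the diagonal, where
\[
M_{ij}=\beta_n\Big(\frac{x_{ij}}{k+1}-\frac1n\Big)\qquad\text{for all }i,j\in[n]\ .
\]
The $G_{ij}$, $i<j$, are independent and centered, with variance $(1+o(1))/n$. We use repeatedly that
\begin{equation}\label{eq:M}
\max_i\sum_j|M_{ij}|=O(1)\ ,\qquad\max_{i,j}|M_{ij}|=O(1/k)\ .
\end{equation}

\noindent{\bf Step 1: The means.}
We claim that, for any fixed rooted tree $T$,
\begin{equation}\label{eq:mean}
\sum_{\pi:\ \pi(\mathrm{root})=i}\ \prod_{(v,w)\in E(T)}M_{\pi(v)\pi(w)}=(-1)^{\ell(T)}\beta^{|T|}p_T(d_i)+o(1)\ ,
\end{equation}
where $\pi$ is not required to be injective. By regularity, $\sum_jM_{ij}=-\beta b(d_i)+o(1)$. Likewise, $\sum_jM_{ij}\varphi(d_j)=\beta\Phi\varphi(d_i)+o(1)$ for any continuous $\varphi$ with compact support. By \eqref{eq:M}, multiplication by $M$ preserves uniform $o(1)$ errors. So \eqref{eq:mean} follows by induction, from the recursion for $p_T$ in Section~\ref{s:core}.

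If a non-root vertex is forced to take a prescribed value, or the value of a vertex that is not its descendant, then a row sum of $|M|$ is replaced by a single entry. Such maps contribute $O(1/k)$. Hence \eqref{eq:mean}, and products of such sums, change by $o(1)$ if we require the maps to be injective and to avoid a bounded set.

In particular, $\E[P_T(i)]$ is given by the right-hand side of \eqref{eq:mean}, and
\[
\E[f_L(i)]=\sum_T\frac{\beta^{2|T|}}{|\Aut(T)|}\,p_T(0)\,p_T(d_i)+o(1)\ .
\]
The sum is zero if $d_i\ge L$. For a planted tree with $|T|\ge2$ and for $u\le1/2$, we have $p_T(u)=\int_0^{u+1/2}p_{T'}\ge p_T(0)$. This proves the claims about the mean.

\medskip\noindent{\bf Step 2: The variances.}
Expand $P_T(i)=\sum_{F\subset E(T)}P_{T,F}$, where $P_{T,F}$ uses $G$ on the edges of $F$ and $M$ on the others. The term $F=\emptyset$ is the mean. By orthogonality of distinct monomials in $G$,
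\[
\E\big[P_{T_1,E(T_1)}P_{T_2,E(T_2)}\big]=\1\{T_1=T_2\}\,|\Aut(T_1)|+o(1)\ .
\]
It remains to show that $\E[P_{T,F}^2]=o(1)$ when $\emptyset\ne F\ne E(T)$.

Let $V_F$ consist of the root and the endpoints of $F$. Write $P_{T,F}=\sum_\tau a(\tau)\prod_{e\in F}G_{\tau(e)}$, where $\tau$ is the restriction of $\pi$ to $V_F$. Let $\bar a(\tau)$ be defined like $a(\tau)$, with $|M|$ in place of $M$. Each monomial in $G$ comes from $O(1)$ maps $\tau$, so
\begin{equation}\label{eq:var}
\E[P_{T,F}^2]\le c\,n^{-|F|}\sum_\tau a(\tau)^2\ .
\end{equation}
Each of the $|F|+1$ components of $T-F$ meets $V_F$. By \eqref{eq:M}, we have $\max_\tau\bar a(\tau)=O(1)$ and $\sum_\tau\bar a(\tau)=O(n^{|F|})$. So \eqref{eq:var} is $O(1)$ for every $F$. If some component contains two vertices of $V_F$, then $\max_\tau\bar a(\tau)=O(1/k)$ and we are done.

Otherwise, each component contains exactly one vertex of $V_F$, so there are at most $n^{|F|}$ maps $\tau$. The component of the root contains an endpoint of $F$, which must then be the root itself. As $T$ is planted, this component is a single vertex. Since $F\ne E(T)$, another component has an edge, and we call $v$ its vertex in $V_F$. By Step 1, $a(\tau)=o(1)$ unless $d_{\tau(v)}<L$. This exception concerns $O(kn^{|F|-1})$ maps, so \eqref{eq:var} is $o(1)$.

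\medskip\noindent{\bf Step 3: Computation.}
Give each node an independent uniform color in $V(T)$. Restrict $P_T(i)$ to the maps for which $\pi(v)$ has color $v$ for all $v$, and multiply by $|V(T)|^{|V(T)|}$. This is an unbiased estimate of $P_T(i)$ given $Y$. The color constraint implies injectivity, so dynamic programming computes it for all $i$ in time $O(Ln^2)$. Its coefficients are bounded by $c\,\bar a(\tau)$, so its second moment is $O(1)$ by \eqref{eq:var}. Averaging over $n$ colorings gives a mean squared error $O(1/n)$. Finally, there are $O(4^L)$ trees, and each $p_T$ is a piecewise polynomial with half-integer knots that is computed by its recursion. \qed

\subsection{Proof of Proposition~\ref{prp:wave}}

Let $Z=Y/\lambda+I=\bx+\Xi$. Given $z$, the entries of $\lambda\Xi$ above the diagonal are independent, centered and bounded by $1$. For a fixed $U\subset[n]$, the principal submatrix satisfies $\|\lambda\Xi_U\|_{op}\le c(\sqrt{|U|}+t)$ with probability at least $1-4e^{-t^2}$, see~\cite[Section 4.4]{Ver18}. We take $t^2=3|U|\log(en/|U|)$ and use a union bound. With probability $1-o(1)$,
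\begin{equation}\label{eq:op}
\|\Xi_U\|_{op}\le c\,k\sqrt{\frac{|U|}n\log\frac{en}{|U|}}\qquad\text{for all }U\subset[n]\ .
\end{equation}
In particular, $\|\Xi_U\|_{op}\le\eta^5k$ when $|U|=O(k)$. It follows that, for every $B$ with $|B|=O(k)$,
\begin{equation}\label{eq:score}
\Big|\sum_{j\in B}\Xi_{ij}\Big|\le\eta k\qquad\text{for all but at most }\eta k\text{ nodes }i\ .
\end{equation}
Indeed, adding $\lceil\eta k\rceil$ exceptional nodes to $B$ would give a set $U$ with $\eta^3k^3\le\|\Xi_U\1_B\|^2=O(\eta^{10}k^3)$.

Steps 1 to 4 are deterministic on the event \eqref{eq:op}. They involve a bounded number of choices, each among polynomially many options. The procedure tries all of them for each set of the list, and Step 5 selects one of the resulting candidates. So it suffices to follow one good sequence of choices, starting from a set $S$ that satisfies \eqref{eq:S}.

\medskip\noindent{\bf Step 1: A set of size $O(k)$.}
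Let $s=\lfloor k/4\rfloor$. By \eqref{eq:op}, we can fix $\epsilon_0$ so that $\|\Xi_S\|_{op}\le s/5$. Maximize $\langle Z_S,Q\rangle$, up to an additive error $1$, over the positive semidefinite matrices $Q$ indexed by $S$ such that
\[
\mathrm{tr}\,Q=1\ ,\qquad0\le Q_{ij}\le Q_{ii}\ ,\qquad\sum_jQ_{ij}\le sQ_{ii}\ .
\]
For $B\subset S\cap\cV([0,1/2])$ of size $s$, the matrix $\1_B\1_B^{\mathsf T}/s$ is feasible, and its inner product with $\bx_S$ is $s$. Every feasible $Q$ has $|\langle\Xi_S,Q\rangle|\le s/5$. Hence the solution satisfies $\langle\bx_S,Q\rangle\ge s/2$.

Choose a row $i$ with $Q_{ii}>0$ and $\sum_jx_{ij}Q_{ij}\ge sQ_{ii}/2$, and let $U_0=\{j:Q_{ij}\ge Q_{ii}/32\}$. Then $|U_0|\le8k$. The number of nodes of $U_0$ in $W(u_i)$ is at least $s/2-(1+\eta)k/32\ge k/12$. So $U_0$ has at least $k/24$ nodes in some interval $J\subset[0,K]$ of length $1/2$.

For $r=0,\dots,4$, let $U_{r+1}=\{i:\sum_{j\in U_r}Z_{ij}\ge k/50\}$. Each column of $\bx$ has at most $2k$ ones, so \eqref{eq:score} gives $|U_{r+1}|\le200|U_r|+\eta k$. By \eqref{eq:score} and induction, $U_{r+1}$ contains all but $\eta k$ of the nodes within distance $0.4r$ of $J$. Thus $U=U_5$ has size $O(k)$, and it contains all but $\eta k$ nodes of some interval $[u_*-1,u_*+1]\subset[0,K]$.

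\medskip\noindent{\bf Step 2: Two windows.}
We have $x_{ij}=\int_0^1\mathcal D(\theta)\exp(2\pi\mathrm i\theta(z_i-z_j))\,d\theta$, where the Dirichlet kernel $\mathcal D$ of order $k/2$ has $L^1$ norm $O(\log k)$. So the nuclear norm of $\bx_U$ is $O(k\log k)$. Let $\widehat Z$ minimize the nuclear norm subject to $\|\widehat Z-Z_U\|_{op}\le\eta^5k$. Since $\bx_U$ is feasible,
\[
\|\widehat Z-\bx_U\|_F^2\le2\eta^5k\cdot2\|\bx_U\|_*\le\eta^4k^2\ .
\]
Hence, for all but $4\eta^3k$ nodes $i\in U$, the set $\{j\in U:\widehat Z_{ij}\ge1/2\}$ differs from $U\cap\cV(W(u_i))$ in at most $\eta k$ nodes. By regularity, we can choose two such nodes with positions $c_0$ and $c_1$ within $2\eta$ of $u_*-1/6$ and $u_*+1/6$. Their sets $A_0,A_1$ satisfy
\[
|A_t\,\triangle\,\cV(W(c_t))|\le2\eta k\quad(t=0,1)\ ,\qquad c_1-c_0=1/3+O(\eta)\ .
\]

\noindent{\bf Step 3: Propagation.}
Say that $B$ \emph{$r$-matches} an interval $I$ if all but $r\eta k$ nodes of $B\triangle\cV(I)$ are within distance $20\eta$ of an endpoint of $I$. Define
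\[
\cM(B)=\Big\{i:\sum_{j\in B}Z_{ij}\ge|B|/2\Big\}\ .
\]
The next lemma prevents errors from accumulating.

\begin{lemma}\label{lem:median}
Suppose that $B$ $4$-matches an interval $I\subset[0,K]$ with $1/4\le|I|\le1/2$. Let $m$ be a median of $(u_j)_{j\in B}$. Then $m$ is within $O(\eta)$ of the midpoint of $I$, and $\cM(B)$ $1$-matches $W(m)$.
\end{lemma}

\begin{proof}
We have $|B\triangle\cV(I)|=O(\eta k)$, which gives the first claim. As $m$ is far from the endpoints of $I$, each of $[m-20\eta,m)$ and $(m,m+20\eta]$ contains at least $15\eta k$ nodes of $B$.

Consider a node with $u_i\ge m$, the other case being symmetric. If $u_i\le m+1/2-20\eta$, then $W(u_i)$ contains $[m-20\eta,m+1/2]$. At most $4\eta k$ nodes of $B$ lie to the right of this interval, so $\sum_{j\in B}x_{ij}\ge|B|/2+11\eta k$. If $u_i>m+1/2+20\eta$, then $W(u_i)$ misses $[0,m+20\eta]$, so $\sum_{j\in B}x_{ij}\le|B|/2-15\eta k$. We conclude with \eqref{eq:score}.
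\end{proof}

Define $A_{t+1}=\cM(A_t\setminus A_{t-1})$ for $1\le t\le n$, and $A_{t-1}=\cM(A_t\setminus A_{t+1})$ for $-n\le t\le0$. Suppose that $A_{t-1}$ and $A_t$ $2$-match two windows $W(c_{t-1})$ and $W(c_t)$ contained in $[0,K]$, with $c_t-c_{t-1}\in[1/4,1/2]$. Then
\[
B_t:=A_t\setminus A_{t-1}\quad\text{$4$-matches}\quad I_t:=(c_{t-1}+1/2,\ c_t+1/2]\ .
\]
Indeed, the left endpoints cause no further error: that of $W(c_t)$ is well inside $W(c_{t-1})$, and that of $W(c_{t-1})$ is well outside $W(c_t)$. For $t\geq 1$, Lemma~\ref{lem:median} shows that $A_{t+1}$ $1$-matches a window $W(c_{t+1})$ with
\[
c_{t+1}-c_t=\tfrac12-\tfrac12(c_t-c_{t-1})+O(\eta)\ .
\]
This recursion contracts towards $1/3$, and the argument to the left is symmetric. By induction, we can choose $t_-\le0<t_+$ with $c_{t_-}\le1$ and $c_{t_+}\ge K-1$ such that, for $t_-\le t\le t_+$, the set $A_t$ $2$-matches $W(c_t)\subset[0,K]$. In this range, consecutive centers differ by $1/3+O(\eta)$, uniformly in $t$.

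\medskip\noindent{\bf Step 4: Positions.}
If $i$ belongs to exactly one of the sets $B_t$ with $t_-<t\le t_+$, let
\[
\widehat u_i=\frac t3+1-\frac1k\sum_{j\in A_t}Z_{ij}\ ,
\]
clipped to $[t/3,t/3+1]$ and rounded to a multiple of $1/n$. Set $\widehat x_{ij}=1$ if $\widehat u_i$ and $\widehat u_j$ are both defined and $|\widehat u_i-\widehat u_j|\le1/2$, and $\widehat x_{ij}=0$ otherwise. Because of the clipping, each row of $\widehat\bx$ has $O(k)$ ones.

For $u_i\in I_t$, we have $k^{-1}\sum_{j\in A_t}x_{ij}=1-(u_i-c_t)+O(\eta)$. There are $O(K)$ values of $t$. Each accounts for $O(\eta k)$ exceptional nodes, through $B_t\triangle\cV(I_t)$ and \eqref{eq:score}. Only $O(k)$ nodes lie in no $I_t$. So all but $O(\eta n)$ nodes satisfy $\widehat u_i=u_i+t/3-c_t+O(\eta)$, where $u_i\in I_t$. For two such nodes,
\[
\widehat u_i-\widehat u_j=u_i-u_j+O\big(\eta(1+|u_i-u_j|)\big)\ .
\]
Thus $\widehat x_{ij}=x_{ij}$ unless $|u_i-u_j|=1/2+O(\eta)$. Each exceptional node causes $O(k)$ errors. Altogether, $\|\widehat\bx-\bx\|_F^2=O(\eta nk)$.

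\medskip\noindent{\bf Step 5: Selection.}
Among the zero matrix and the candidates with at most $2nk$ ones, return one that minimizes $\|Z-\widehat\bx\|_F^2$. The candidate of Step 4 is eligible. All candidates belong to a deterministic family of $n^{O(n)}$ matrices, since they are determined by the rounded vector $\widehat u$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every matrix of this family satisfies
\[
|\langle\Xi,\widehat\bx-\bx\rangle|\le c\,\lambda^{-1}\sqrt{n\log n}\,\|\widehat\bx-\bx\|_F\le\tfrac14\|\widehat\bx-\bx\|_F^2+O(k^2\log n)\ .
\]
We have $\|Z-\widehat\bx\|_F^2=\|\Xi\|_F^2+\|\widehat\bx-\bx\|_F^2-2\langle\Xi,\widehat\bx-\bx\rangle$ and $k^2\log n\le\eta nk$. Hence the selected matrix has loss $O(\eta nk)$. \qed

\section{Proof of the lower bounds (Theorems~\ref{thm:corr}(a) and~\ref{thm:mmse})}\label{s:lower}

By monotonicity in the degree, we take $D=\lfloor n^{\delta/7}\rfloor$. We treat two models together. Both have $n$ nodes, with independent uniform labels in a set of size $N$. The \emph{line} is (TS-I), with $N=n$. In the \emph{circle}, $N=(1+o(1))n$ and the distance in \eqref{eq:model} is taken modulo $N$. We use the notation \eqref{eq:notation} with $\rho=(k+1)/N$. By Condition~\ref{c:regime},
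\begin{equation}\label{eq:small}
D^{13}\mu^2\to0\qquad\text{and}\qquad D^2\rho\to0\ .
\end{equation}

\begin{proposition}\label{prp:lower}
Consider the line with $\beta<\beta_c$, or the circle with $\beta<1$. There is a constant $c$ such that, for large $n$, we have $\Corr_{\le D}(y)\le c\,\E|y|$ for all real functions $y$ of $(z_1,z_2)$.
\end{proposition}

For the line, this is Theorem~\ref{thm:corr}(a). We deduce Theorem~\ref{thm:mmse} from the circle before proving the proposition.

\begin{proof}[Proof of Theorem~\ref{thm:mmse}]
Consider the \emph{cut model}, whose $n$ labels are split into a line with $Dk$ labels and a circle with $n-Dk$ labels, with $x_{ij}=0$ between the two parts. We first show that a polynomial $f$ of degree at most $D$ has the same risk in (TS-I) and in the cut model.

The conditional risk $\E[(f-x)^2|z]$ is a polynomial of degree at most $2D$ in the $x_{ij}$, and it is the same polynomial in both models. As the labels are independent, it suffices to compare $\E\prod_{e\in H}x_e$ for connected graphs $H$ with at most $2D$ edges. Let $\mathcal H$ be the set of maps $\phi:V(H)\to\mathbb Z$ with minimum $0$ that vary by at most $k/2$ along each edge. They satisfy $\max\phi\le Dk$.

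A line with $N\ge Dk$ labels has $\sum_{\phi\in\mathcal H}(N-\max\phi)$ labelings with $\prod_{e\in H}x_e=1$. A circle with $N>Dk$ labels has $N|\mathcal H|$ of them. Indeed, the increments around a cycle of $H$ add up to a multiple of $N$ of size at most $Dk$, so every such labeling lifts to $\mathbb Z$. In both models, the total is $\sum_{\phi\in\mathcal H}(n-\max\phi)$. Hence the risks are equal.

In the cut model, condition on the set $I$ of nodes whose label is on the circle, and on all $Y_{ij}$ with $\{i,j\}\not\subset I$. The graph on $I$ then follows the circle model with at most $n$ nodes, and $f$ is a polynomial of degree at most $D$ in this graph. Adding nodes can only decrease $\MMSE_{\le D}$. So, if $1,2\in I$, Proposition~\ref{prp:lower} shows that the conditional risk is at least $\rho-c^2\rho^2=(1-o(1))k/n$. Finally, $\bbP[1,2\in I]=(1-Dk/n)^2\to1$.
\end{proof}

\subsection{A dual certificate}

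Let $X_{ij}=\mu(x_{ij}-\rho)=\E[\wY_{ij}|z]$. We identify a graph with its edge set $\alpha$ and write $X^\alpha=\prod_{e\in\alpha}X_e$.

Given $R\subset[n]$, a \emph{bridge on $R$} is a graph $H$ of one of two kinds. It is either a single edge inside $R$, or a connected graph that meets $R$, has no edge inside $R$, and remains connected when the nodes of $R$ are removed. A graph whose components all meet $R$ splits uniquely into bridges that are disjoint outside $R$. Let $d(H)$ be the number of edges of $H$ that meet $R$, and let
\[
t_H(z_R)=\E[X^H|z_R]\ .
\]
Sums over $H$ run over the bridges on $R$ with at most $D$ edges.

\begin{lemma}\label{lem:dual}
Let $\cZ$ be a set of labels with $\bbP[z_1\in\cZ]^{D+2}\ge1/2$. Assume that
\begin{equation}\label{eq:bridge}
\sum_HD^{d(H)}t_H(z_R)^2\le\frac1{10}\qquad\text{whenever }|R|\le D+2\text{ and }z_R\in\cZ^R\ .
\end{equation}
Then every function $y$ of $(z_1,z_2)$ satisfies $\Corr_{\le D}(y)\le3e^{\Sigma/2}\,\E|y|$, where $\Sigma$ is the maximum of $\sum_Ht_H(z_R)^2$ for $R=\{1,2\}$, over all values of $(z_1,z_2)$.
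\end{lemma}

\begin{proof}
Let $\cS$ be the set of graphs with at most $D$ edges whose components all meet $\{1,2\}$, including the empty graph. For $\alpha\in\cS$, let $V(\alpha)$ consist of its nodes together with $1$ and $2$. Then $|V(\alpha)|\le D+2$. For $a\in\mathbb R^{\cS}$, define
\[
\xi=\sum_{\alpha\in\cS}a_\alpha\,g_\alpha\prod_{e\in\alpha}\frac{\wY_e-X_e}{\Var(\wY_e|z)}\ ,\qquad
g_\alpha=\prod_{i\in V(\alpha)}\frac{\1\{z_i\in\cZ\}}{\bbP[z_i\in\cZ]}\ .
\]
The terms are orthogonal and $\Var(\wY_e|z)\ge1$, so $\E[\xi^2]\le2\|a\|^2$. Each $\wY_e$ takes two values, so polynomials may be assumed multilinear. By Cauchy--Schwarz, we get $\Corr_{\le D}(y)\le\sqrt2\|a\|$ provided that $\E[\xi\wY^\gamma]=\E[y\wY^\gamma]$ for all $|\gamma|\le D$. This condition reads
\[
\sum_{\alpha\in\cS,\ \alpha\subset\gamma}a_\alpha\,\E[g_\alpha X^{\gamma\setminus\alpha}]=\E[yX^\gamma]\ .
\]
The components of $\gamma$ that miss $\{1,2\}$ contribute the same factor to both sides, so it suffices to consider $\gamma\in\cS$. The system is then $(I+\Lambda)a=\widehat y$, where $\widehat y_\gamma=\E[yX^\gamma]$ and
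\[
\Lambda_{\gamma\alpha}=\1\{\alpha\subsetneq\gamma\}\,\E\Big[g_\alpha\prod_Ht_H(z_{V(\alpha)})\Big]\ .
\]
The product runs over the bridges of $\gamma\setminus\alpha$ on $V(\alpha)$.

For $\alpha\subsetneq\gamma$, let $\partial(\alpha,\gamma)$ be the set of edges of $\gamma\setminus\alpha$ that meet $V(\alpha)$. It is not empty. Given $\gamma$, it determines $\alpha$, which is the union of the components of $\gamma\setminus\partial(\alpha,\gamma)$ that meet $\{1,2\}$. Therefore
\[
\sum_{\alpha\subsetneq\gamma}D^{-|\partial(\alpha,\gamma)|}\le(1+1/D)^D-1\le2\ .
\]
On the other hand, $g_\alpha$ is a probability density and $|\partial(\alpha,\gamma)|=\sum_Hd(H)$. For a fixed $\alpha$, we apply Jensen's inequality and sum over all non-empty sets of bridges. By \eqref{eq:bridge},
\[
\sum_{\gamma\supsetneq\alpha}D^{|\partial(\alpha,\gamma)|}\Lambda_{\gamma\alpha}^2\le e^{1/10}-1\ .
\]
By Cauchy--Schwarz, the last two displays give $\|\Lambda\|_{op}^2\le2(e^{1/10}-1)\le1/4$. So the system has a solution with $\|a\|\le2\|\widehat y\|$. Finally, splitting $\gamma$ into bridges on $\{1,2\}$ gives $\sum_{\gamma\in\cS}\E[X^\gamma|z_1,z_2]^2\le e^\Sigma$. Minkowski's inequality then yields $\|\widehat y\|\le e^{\Sigma/2}\E|y|$.
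\end{proof}

\subsection{Trees and paths}

We now work under the assumptions of Proposition~\ref{prp:lower}, so that $\beta_n\le1$ for large $n$. For a function $g$ of one label, write $\E g$ for its average. Let $\Phi_ng(a)$ be $(k+1)^{-1}$ times the sum of $g$ over the labels within distance $k/2$ of $a$. Set $b_n=1-\Phi_n1$, which is zero on the circle and has average $O(\rho)$ on the line. Then
\begin{equation}\label{eq:edge}
\sqrt n\,\E[X_{ij}\,g(z_j)\,|\,z_i=a]=\beta_n\big(\Phi_ng(a)-\E g\big)\ .
\end{equation}

For a rooted tree $T$, let $m_T(a)=n^{|T|/2}|\Aut(T)|^{-1/2}\,\E[X^T|z_{\mathrm{root}}=a]$. Let $\cE_t(a)$ be the vector of the $m_T(a)$ over rooted trees of depth at most $t$. Let $v_t(a)$ be the same vector over planted trees only. We identify a planted tree with the rooted tree below its first edge. By the argument for \eqref{eq:exp} and by \eqref{eq:edge},
\[
\langle\cE_t(a),\cE_t(a')\rangle=\exp\langle v_t(a),v_t(a')\rangle\ ,\qquad v_{t+1}=\beta_n(\Phi_n\cE_t-\E\,\cE_t)\ ,\qquad v_0=0\ .
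\]
In particular, all these vectors belong to $\ell^2$. Write $\cE_t=\Omega+\cE_t'$, where $\Omega$ is the unit vector of the one-vertex tree and $\cE_t'\perp\Omega$.

For a function $g$ of one label with values in a Hilbert space, define
\[
\cL g=\beta_n\big(\Phi_n(\cE_D\otimes g)-\E[\cE_D\otimes g]\big)\ .
\]
This operator integrates out one node of a path, together with the trees attached to it. Let $\cZ_t=\{a:tk<a\le n-tk\}$ for the line, and let $\cZ_t$ be the set of all labels for the circle.

\begin{lemma}\label{lem:paths}
There is a constant $c_1\geq 1$ such that, for large $n$:
\begin{enumerate}
\item[(i)] $\|v_D(a)\|\le c_1$ for all $a$, and $\|v_D(a)\|\le c_1D\rho$ for $a\in\cZ_D$;
\item[(ii)] $\max_a\|\cL^lg(a)\|\le c_1\max_a\|g(a)\|$ for all $g$ and all $l\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Step 1: Comparison functions.}
For a nonnegative function $U$ of two labels, let
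\[
\cF(U)=\beta_n^2\big[b_n\otimes b_n+\Phi_n^{\otimes2}(e^U-1)\big]\ .
\]
We claim that there are constants $\kappa,B>0$ and a function $0\le\overline U\le B$ with $\cF(\overline U)+2\kappa\le\overline U$.

For the circle, take the constant $\overline U=\epsilon$, where $\epsilon>0$ satisfies $\beta^2e^\epsilon<1$. For the line, choose $\beta'\in(\beta,\beta_c)$ and $\epsilon>0$ with $\beta^2e^\epsilon<\beta'^2$. Let $C'(a,a')$ be $C_{\beta'}$ evaluated at the rescaled distances $\min(a,n-a)/k$ and $\min(a',n-a')/k$, and let $\overline U=\epsilon+C'$. By Lemma~\ref{lem:apriori}, $C_{\beta'}$ is uniformly continuous and vanishes at infinity. So the sums in $\cF$ converge uniformly to the integrals in \eqref{eq:C}. Since $e^{\overline U}-1=e^\epsilon(e^{C'}-1)+e^\epsilon-1$, we obtain
\[
\cF(\overline U)\le\frac{\beta^2e^\epsilon}{\beta'^2}\,C'+\beta^2(e^\epsilon-1)+o(1)\ .
\]
In both cases $\beta^2(e^\epsilon-1)\le\beta^2e^\epsilon\epsilon<\epsilon$, which proves the claim.

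Monotone iteration from $0$ now gives solutions $U_1\le U_2\le\overline U$ of $U_j=\cF(U_j)+j\kappa$, $j=1,2$. By convexity of the exponential, the difference $\Upsilon=U_2-U_1$ satisfies
\begin{equation}\label{eq:Ups}
\kappa+\beta_n^2\,\Phi_n^{\otimes2}(e^{U_1}\Upsilon)\ \le\ \Upsilon\ \le\ B\ .
\end{equation}

\noindent{\bf Step 2: Proof of (i).}
We show by induction on $t\le D$ that $|\langle v_t(a),v_t(a')\rangle|\le U_1(a,a')$, and that $v_t$ is constant on $\cZ_t$ with norm at most $4e^{B/2}D\rho$. This is clear for $t=0$.

Assume it at rank $t$. Then $\|\cE_t\|\le e^{B/2}$, and $\cE_t$ is constant on $\cZ_t$, whose complement has probability at most $2D\rho$. On $\cZ_{t+1}$, the function $\Phi_n\cE_t$ equals this constant. This gives the second claim at rank $t+1$.

Next, $\|\cE_t'\|^2=e^{\|v_t\|^2}-1$, so the induction hypothesis gives $\E\|\cE_t'\|=O(D\rho)$. Hence
\[
v_{t+1}=\beta_n\big(-b_n\Omega+\Phi_n\cE_t'\big)+O(D\rho)\ ,
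\]
with a constant that does not depend on $t$. Using $|e^s-1|\le e^{|s|}-1$ and $D\rho\to0$, we get
\[
|\langle v_{t+1}(a),v_{t+1}(a')\rangle|\le\cF(U_1)(a,a')+O(D\rho)\le U_1(a,a')\ .
\]

\noindent{\bf Step 3: Proof of (ii).}
Assume that $\|g\|\le1$ everywhere. Let $g_l=\cL^lg$ and $c_2=4e^B/\kappa$. We show by induction that $|\langle g_l(a),g_l(a')\rangle|\le c_2\Upsilon(a,a')$. This holds for $l=0$ and $l=1$, because $\|g_1\|\le2e^{B/2}$ and $\Upsilon\ge\kappa$.

Assume it up to rank $l\ge1$. Since $\Phi_n$ is symmetric, $\E g_l=-\beta_n\E[b_n\,\cE_D\otimes g_{l-1}]=O(\rho)$. It follows that
\[
\E[\cE_D\otimes g_l]=\Omega\otimes\E g_l+\E[\cE_D'\otimes g_l]=O(D\rho)\ .
\]
Therefore $g_{l+1}=\beta_n\Phi_n(\cE_D\otimes g_l)+O(D\rho)$, uniformly in $l$. By \eqref{eq:Ups},
\[
|\langle g_{l+1}(a),g_{l+1}(a')\rangle|\le c_2\big(\Upsilon(a,a')-\kappa\big)+O(D\rho)\le c_2\Upsilon(a,a')\ .
\]
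This completes the induction, and (ii) follows from $\Upsilon\le B$.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:lower}}

We apply Lemma~\ref{lem:dual} with $\cZ=\cZ_D$. Its probability is at least $1-2D\rho$, which is enough by \eqref{eq:small}. Fix $R$ with $|R|\le D+2$, and fix arbitrary labels $z_R$.

The \emph{core} of a bridge is obtained by repeatedly deleting the nodes of degree one outside $R$. These deletions keep the remaining nodes outside $R$ connected. So an edge that meets $R$ can only be deleted last. Hence either the bridge is a planted tree rooted in $R$, or its core is non-empty and contains all the edges that meet $R$.

\medskip\noindent{\bf Step 1: Planted trees.}
A tree $T$ has at most $n^{|T|}/|\Aut(T)|$ copies with a given root. So planted trees contribute at most $\sum_{i\in R}\|v_D(z_i)\|^2$ to $\sum_Ht_H^2$, and they have $d(H)=1$. By Lemma~\ref{lem:paths}(i), they contribute $O(1)$ to $\Sigma$. When $z_R\in\cZ^R$, they contribute $O(D^4\rho^2)=o(1)$ to \eqref{eq:bridge}.

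\medskip\noindent{\bf Step 2: Counting the cores.}
In a non-empty core, choose a spanning forest rooted at $R$, in which each node outside $R$ has one parent. Let $j$ be the number of \emph{extra} edges, that is, edges not in the forest. Every leaf of the forest is an endpoint of an extra edge. Thus $j\ge1$, the forest has at most $2j$ leaves, and $d(H)\le3j$.

Call a node outside $R$ \emph{special} if it is an endpoint of an extra edge or has at least two children. There are at most $4j$ special nodes. The forest splits into paths, one from each special node up to its closest ancestor that is special or in $R$.

Up to relabeling the nodes outside $R$, the core is determined by the number of special nodes, the length and upper endpoint of each path, and the endpoints of the extra edges. Each endpoint is chosen among at most $4D$ nodes. So the number of such shapes with a given $j$ is at most
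\[
(4j+1)(4D^2)^{4j}(4D)^{2j}\le(cD^{10})^j\ .
\]

\noindent{\bf Step 3: The contribution of one shape.}
Fix a shape $H_0$, and let $V_0$ be its set of nodes outside $R$. A bridge with this core is obtained by placing $V_0$ in $[n]$ and attaching a rooted tree of depth at most $D$ to each node of $V_0$. Summing over these bridges gives
\[
\sum_Ht_H(z_R)^2\ \le\ \Big\|\,n^{|V_0|/2}\,\E\Big[X^{H_0}\bigotimes_{i\in V_0}\cE_D(z_i)\,\Big|\,z_R\Big]\Big\|^2\ .
\]
To bound the norm, start from the product of $X_e$ over the extra edges. It is at most $\mu^j$ in absolute value, and it only depends on $z_R$ and on the labels of the special nodes. Then integrate out the paths one at a time, from the leaves to the roots, keeping all other labels fixed. By \eqref{eq:edge}, integrating out the $l$ lower nodes of a path of length $l$ applies $\cL^l$ in the label of its lower endpoint. The result is evaluated at the label of its upper endpoint. By Lemma~\ref{lem:paths}(ii), each path multiplies the supremum of the norm by at most $c_1$. Hence the right-hand side is at most $c_1^{8j}\mu^{2j}$.

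\medskip\noindent{\bf Step 4: Conclusion.}
By Steps 2 and 3, the bridges with a non-empty core contribute at most
\[
\sum_{j\ge1}\big(c\,c_1^8\,D^{13}\mu^2\big)^j
\]
to \eqref{eq:bridge} and to $\Sigma$. This is $o(1)$ by \eqref{eq:small}. Together with Step 1, we find that \eqref{eq:bridge} holds for large $n$ and that $\Sigma=O(1)$. Lemma~\ref{lem:dual} completes the proof. \qed

\end{document}
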